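# Optimal regularization of the Gaussian Vectors Model at every sampling ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanthomme, Rizzato, Cocco and Monasson proposed a rule for the $L_2$ penalty in the inference of graphical models. It says that the strength $\gamma^{opt}$ maximizing the test likelihood and the strength $\gamma^{cross}$ equalizing the test and generated likelihoods are both close to $n/\sum_{ij}(J^{tr}_{ij})^2$. We determine how far this rule holds for the Gaussian Vectors Model in the large-size limit. For random couplings of variance $\sigma^2/n$, we prove that both strengths lie strictly between $\sigma^{-2}$ and $\sigma^{-2}(1+\min\{1,\sigma^2,1/\alpha\})$. This holds at every sampling ratio $\alpha$ and on both sides of the condensation transition. The correction $1/\alpha$ is sharp. In the condensed phase the two strengths separate as $\alpha\to0$, their ratio tending to $1.19\ldots$ For a general coupling spectrum we compute the limit of $\gamma^{opt}$ as $\alpha\to\infty$, which had been left open. It obeys the rule exactly when the third and fourth free cumulants of the couplings satisfy one relation, and it can otherwise differ by any factor.

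## 1 Introduction

Generative graphical models are often fitted with fewer data than parameters, and the quality of the fit then depends on a regularization penalty. Its strength is usually found by cross-validation, which does not explain how the best value depends on the system. The question is particularly relevant to models of protein sequences, where large penalties are known to be useful [2].

Fanthomme, Rizzato, Cocco and Monasson [1] studied it for Maximum A Posteriori (MAP) inference of a Gaussian model with a spherical constraint. Their main result is the rule

$$\gamma^{opt}\simeq\gamma^{cross}\simeq \frac{n}{\sum_{i,j}(J^{tr}_{ij})^2}.\tag{1}$$

They derived the value of $\gamma^{cross}$ by a saddle-point calculation at infinite sampling ratio, and showed that the two strengths agree when there is a single sample. At finite sampling ratios their evidence is numerical. They left open the limit of $\gamma^{opt}$ for abundant data.

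The MAP estimator is a version of the ridge precision estimator of van Wieringen and Peeters [3]. It keeps the eigenvectors of the empirical covariance, so its risk is governed by the overlaps computed by Ledoit and Péché [4]. Catania, Decelle, Furtlehner and Seoane [5] used these overlaps to obtain limiting likelihoods for the Gaussian model without the spherical constraint, and located the best penalty numerically. Tulinski and collaborators [6,7] solved the spherical model, including its posterior fluctuations, for finitely many samples or nearly finite-dimensional data. To our knowledge, no earlier work proves bounds on the two strengths at finite sampling ratio, or decides when (1) is true.

We do both here. For random couplings, the best possible correction of the empirical eigenvalues turns out to solve the MAP equation with one extra concave term. This allows an exact comparison with the MAP estimator. Section 2 introduces the model and its large-size limit, Section 3 states the results, and Section 4 proves them. Section 5 concludes, and two technical proofs are given in the appendices.

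## 2 Gaussian Vectors Model and Regularization

### 2.1 Maximum A Posteriori estimator

The data are $p$ independent centered Gaussian vectors in $\mathbb R^n$ with covariance $C^{tr}$, where

$$(C^{tr})^{-1}=\Omega^{tr}=\mu^{tr}I-J^{tr}\succ0,\qquad \operatorname{Tr}C^{tr}=n .$$

Shifting $J^{tr}$ by a multiple of $I$ does not change the model, so we take $\frac1n\operatorname{Tr}J^{tr}\to0$. We assume throughout:

**(H)** As $n\to\infty$, $p/n\to\alpha\in(0,\infty)$, the norm $\|\Omega^{tr}\|$ stays bounded, and the eigenvalue distribution of $\Omega^{tr}$ converges to a law $\nu$.

Fatou's lemma gives $m:=\int t^{-1}d\nu(t)\le1$. We do not assume that $\|C^{tr}\|$ is bounded, so condensed phases, where $m<1$, are included.

Let $C^{emp}$ be the empirical covariance. As in [1], the estimator $J^*$ minimizes

$$-\tfrac\alpha2\operatorname{Tr}(JC^{emp})+\alpha\log Z(J)+\tfrac\gamma4\operatorname{Tr}J^2,\qquad \log Z(J)=\tfrac12\min_\mu\,[\,n\mu-\log\det(\mu I-J)\,].$$

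Put $q=1/\alpha$, $\lambda=\gamma/\alpha$ and $\Omega^*=\mu^*I-J^*$. The MAP equations are

$$C^{emp}=(\Omega^*)^{-1}+\lambda(\mu^*I-\Omega^*),\qquad\operatorname{Tr}(\Omega^*)^{-1}=n .$$

The test and generated likelihoods of [1] are

$$L_{test}=-\tfrac12\operatorname{Tr}(\Omega^*C^{tr})+\tfrac12\log\det\Omega^*,\qquad L_{gen}=-\tfrac n2+\tfrac12\log\det\Omega^* .$$

### 2.2 Likelihoods in the large-size limit

Let $G(w)=\int(t-w)^{-1}d\nu(t)$. By Silverstein's theorem [8], the eigenvalue distribution of $C^{emp}$ converges to a law $\rho$ such that, for $z\notin[0,\infty)$,

$$w(z):=q\int\frac{d\rho(x)}{z-x}+\frac{1-q}{z}\qquad\text{satisfies}\qquad z=\frac1w+qG(w).\tag{2}$$

Here $w(z)<0$ for $z<0$, and $\rho$ has no atom in $(0,\infty)$ [9].

We also need the spectral measure of $C^{emp}$ weighted by $C^{tr}$, as in [4]. Its limit $\chi$ is constructed in Appendix A. With $w=w(z)$,

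$$\int\frac{x\,d\rho(x)}{x-z}=-wG(w),\qquad\int\frac{d\chi(x)}{x-z}=-\frac{G(w)}{z}.\tag{3}$$

The first identity is a rearrangement of (2). Letting $z\to-\infty$ shows that $x\,d\rho$ and $d\chi$ both have mass $m$.

Define $\omega=\omega(x)>0$, $c=1/\omega$ and $\mu=\mu(\lambda)$ by

$$x=c+\lambda(\mu-\omega),\qquad\mu=\int\omega\,d\rho .\tag{4}$$

The first equation gives $0<\partial\omega/\partial\mu<1$. Hence $\int(\mu-\omega)\,d\rho$ increases with $\mu$, from a negative value at $\mu=0$ to $m/\lambda$ at infinity. So $\mu(\lambda)$ is unique and smooth, and $\int c\,d\rho=m$.

**Proposition 1.** *In probability, and uniformly for $\gamma$ in compact subsets of $(0,\infty)$,*

$$-\tfrac2nL_{test}\to\ell(\lambda):=\int\omega\,d\chi-\int\log\omega\,d\rho,\qquad\tfrac2n(L_{gen}-L_{test})\to X(\lambda):=\int\omega\,d\chi-1 .$$

The proof is in Appendix A. From now on, $\gamma^{opt}$ denotes **any** global minimizer of $\gamma\mapsto\ell(\gamma/\alpha)$ on $(0,\infty)$. Likewise, $\gamma^{cross}$ denotes **any** zero of $\gamma\mapsto X(\gamma/\alpha)$.

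### 2.3 Dependence upon regularization strength

By (4), $\omega$ decreases with $x$, and $c$ lies between $x$ and $1/\mu$. Jensen's inequality gives $\mu>1/m$.

Write a dot for $d/d\lambda$ and set $a=\mu+\lambda\dot\mu$. Differentiating (4) gives

$$\dot c=\frac{\omega-a}{1+\lambda\omega^2},\qquad\int\dot c\,d\rho=0,\qquad-\dot\omega=f(\omega):=\frac{\omega^2(\omega-a)}{1+\lambda\omega^2}.\tag{5}$$

Thus $a$ is a weighted mean of $\omega$, and in particular $a>0$. The function $f$ is negative on $(0,a)$ and increasing on $[a,\infty)$. Moreover $\dot\mu=-\int(\omega^2-a^2)\dot c\,d\rho<0$. Therefore

$$\mu(\lambda)\ \text{ decreases and }\ \lambda\mu(\lambda)\ \text{ increases.}\tag{6}$$

Finally,

$$X=\int\omega\,(d\chi-c\,d\rho),\qquad-\dot\ell=\int f(\omega)\,(d\chi-c\,d\rho).\tag{7}$$

The signed measure $d\chi-c\,d\rho$ has total mass zero.

## 3 Results

### 3.1 Case of random quenched couplings

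Let $J^{tr}$ be drawn from the Gaussian Orthogonal Ensemble, with off-diagonal variance $\sigma^2/n$. Then (H) holds almost surely, and $\nu$ is a semicircle law of variance $\sigma^2$. Its center is $1+\sigma^2$ for $\sigma\le1$, and $2\sigma$ in the condensed phase $\sigma>1$ [1,10]. Rule (1) predicts $\sigma^2\gamma\simeq1$.

**Theorem 1.** *Let $\alpha,\sigma>0$ be arbitrary, and put $\varepsilon=\min\{1,\sigma^2,1/\alpha\}$.*

- *If $\sigma^2\gamma\le1$, then $X>0$ and $\dot\ell<0$.*
- *If $\sigma^2\gamma\ge1+\varepsilon$, then $X<0$ and $\dot\ell>0$.*

*Consequently $\gamma^{opt}$ and $\gamma^{cross}$ exist, and*

$$1<\sigma^2\gamma^{opt}<1+\varepsilon,\qquad1<\sigma^2\gamma^{cross}<1+\varepsilon .$$

*For $\sigma<1$, the same statements hold with $\varepsilon=\alpha\sigma^4/(1-\sigma)^5$.*

So the rule is never exact, but it is always correct within a factor of two. It becomes exact as $\alpha\to\infty$, as $\sigma\to0$, and, for $\sigma<1$, as $\alpha\to0$.

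By Proposition 1 the bounds transfer to finite systems. Fix a compact interval of penalties containing $[\sigma^{-2},(1+\varepsilon)\sigma^{-2}]$. With probability tending to one, every maximizer of $L_{test}$ on that interval and every crossing in it satisfy the same inequalities.

**Theorem 2.** *Fix $\sigma>0$.*

*(a) As $\alpha\to\infty$, both $\sigma^2\gamma^{opt}$ and $\sigma^2\gamma^{cross}$ equal $1+\alpha^{-1}+O(\alpha^{-2})$.*

*(b) If $\sigma\ge1$ and $\alpha\to0$, then*

$$\sigma^2\gamma^{opt}\to1,\qquad\sigma^2\gamma^{cross}\to1+z_*^{-2}=1.19\ldots,$$

*where $z_*$ is the unique positive root of $\frac1{1+z^2}+\frac{\arctan z}{z}=\frac23$.*

Part (a) shows that the two strengths agree one order beyond (1). Part (b) concerns $1\ll p\ll n$. It shows that the equality found in [1] for $p=1$ does not extend to that regime.

### 3.2 Other types of underlying interactions

Let $\bar t=\int t\,d\nu=\lim\mu^{tr}$, and let $s_k=\int(\bar t-t)^k\,d\nu=\lim\frac1n\operatorname{Tr}(J^{tr})^k$. The first free cumulants of the couplings are

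$$\kappa_2=s_2,\qquad\kappa_3=s_3,\qquad\kappa_4=s_4-2s_2^2 .$$

**Theorem 3.** *Assume (H) and $\kappa_2>0$. For large $\alpha$ both strengths exist. As $\alpha\to\infty$,*

$$\frac1{\gamma^{cross}}\to\kappa_2,\qquad\frac1{\gamma^{opt}}\to\frac{\int t^2(t-\bar t)^2d\nu}{\bar t^{\,2}+2\kappa_2}=\kappa_2+\frac{\kappa_4-2\bar t\kappa_3}{\bar t^{\,2}+2\kappa_2}.$$

*In particular, rule (1) is exact in this limit if and only if $\kappa_4=2\bar t\kappa_3$.*

The first limit is the prediction of [1], and the second answers the question left open there. The condition holds for the semicircle law, whose higher free cumulants vanish.

It fails for the uniform ring of [1], with nearest-neighbor coupling $\sigma$. There $\kappa_2=2\sigma^2$, $\kappa_3=0$, $\kappa_4=-2\sigma^4$ and $\bar t^{\,2}=1+4\sigma^2$, so

$$\frac{\gamma^{opt}}{\gamma^{cross}}\to\frac{1+8\sigma^2}{1+7\sigma^2}\in\Big(1,\frac87\Big).$$

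The discrepancy is small, in line with the simulations of [1].

In general it can have any size. The limiting ratio is invariant under dilations of $\nu$, so the normalization $m=1$ is no restriction. Give $\nu$ mass $b$ at $1$ and mass $1-b$ at $\delta$. As $\delta\to0$ the ratio tends to $b(2-b)/(1-b)$. By continuity, every value in $(0,\infty)$ is attained by some two-point spectrum.

## 4 Analytical calculations

### 4.1 Arbitrary sampling ratio: proof of Theorem 1

Equations (2)–(4) are covariant under $t\to t/\sigma$, $x\to\sigma x$, $\lambda\to\sigma^2\lambda$. This change preserves $X$ and shifts $\ell$ by a constant, so the case $\sigma>1$ reduces to $\sigma=1$. We therefore assume

$$s:=\sigma^2\le1,\qquad m=1,\qquad\text{and put}\qquad\lambda_0=\frac1{\alpha s}.$$

The value $\lambda=\lambda_0$ corresponds to $\sigma^2\gamma=1$.

**The optimal eigenvalues.** Define $u=u(\eta)\in[0,s)$, for $\eta\ge0$, by

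$$\eta=\frac{\alpha s\,u}{(1-u)(s-u)} .$$

The right side is increasing and strictly convex in $u$. So $u(\eta)$ is increasing and strictly concave, with

$$u'(\eta)=\frac{(1-u)^2(s-u)^2}{\alpha s(s-u^2)}=\frac{\alpha s\,u^2}{\eta^2(s-u^2)},\qquad u'(0)=\frac1\alpha .\tag{8}$$

Put $\Phi(\eta)=\lambda_0(\eta+u(\eta))$. Define the decreasing function $\eta(x)$, and $\xi=1/\eta$, by

$$x=\xi+\lambda_0(1+s)-\Phi(\eta),\qquad\text{equivalently}\qquad x=\frac1{\alpha u}-\lambda_0\eta .\tag{9}$$

Apart from the term $u$ and the additive constant, this is the MAP equation (4) at $\lambda_0$. At $x=0$, the values $u_0,\eta_0$ satisfy

$$u_0\eta_0=s,\qquad(1-u_0)(s-u_0)=\alpha u_0^2 .$$

The next lemma identifies $\xi$ with the Ledoit–Péché shrinkage function.

**Lemma 1.** *We have $d\chi=\xi\,d\rho$ and $\rho(\{0\})=(1-\alpha)_+$. On $(0,\infty)$, $\rho$ has a density $\rho'$, and*

$$\xi\rho'=\frac{|\operatorname{Im}G|}{\pi x}\le\frac1{\pi x}\sqrt{\frac{\alpha u}{s(1-u)}},\tag{10}$$

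*where $G=G(w(x+i0))$. If $s<1$, then $\eta\ge(1-\sigma)^2$ on the support of $\rho$.*

*Proof.* For the semicircle law, $wG=(G-1)(1-sG)$. By (2), $G$ is therefore a root of

$$P(y)=(z-qy)(y-1)(1-sy)-y .$$

Near any $z=x>0$ the roots of $P$ are bounded and nonzero. Hence $G$ and $w$ extend continuously to $(0,\infty)$. Stieltjes inversion gives the densities $\rho'=\alpha|\operatorname{Im}w|/\pi$ and $\chi'=|\operatorname{Im}G|/(\pi x)$. The imaginary part of (2) then gives $\chi'=\rho'/(x|w|^2)$.

By (9), $P(1/u)=0$ at $z=x$. Wherever $\rho'>0$, it follows that

$$P(y)=qs\,(y-G)(y-\bar G)(y-1/u).$$

Evaluating at $y=0$, $1$ and $1/s$ gives

$$|G|^2=\frac{\alpha xu}{s},\qquad|G-1|^2=\frac{\alpha u}{s(1-u)},\qquad|G-1/s|^2=\frac{\alpha u}{s(s-u)} .$$

Thus $x|w|^2=\eta$, which proves $\chi'=\xi\rho'$. The bound in (10) follows from $|\operatorname{Im}G|\le|G-1|$. The triangle inequality $|G-1|+|G-1/s|\ge1/s-1$ reads

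$$\sqrt\eta\,\big(\sqrt{1-u}+\sqrt{s-u}\big)\ge1-s,$$

so $\sqrt\eta\ge1-\sigma$. This bound also holds at $x=0$, where $\eta$ is largest.

It remains to find the atoms. As $z\uparrow0$, we have $\rho(\{0\})=\lim(1-\alpha+\alpha zw)$ and $\chi(\{0\})=\lim G$. Equation (2) reads

$$zw+q\int\frac{|w|}{t+|w|}\,d\nu(t)=1 .$$

If $\alpha\ge1$, then $w\to-\infty$ and $zw\to1-q$, so both atoms vanish. If $\alpha<1$, then $w$ has a finite limit. Hence $\rho(\{0\})=1-\alpha$, and $G$ tends to the root $G_0<1$ of $(1-y)(1-sy)=\alpha$. The other root is $1/u_0$, so $G_0=(1-\alpha)u_0/s=(1-\alpha)\xi(0)$. ∎

**Comparison with the MAP eigenvalues.** Subtracting (4) from (9) gives

$$\xi-c=\lambda\mu-\lambda_0(1+s)+\Phi(\eta)-\lambda\omega .\tag{11}$$

Since $\omega-\eta=\omega\eta(\xi-c)$, this is equivalent to

$$(1+\lambda\omega\eta)(\xi-c)=D(\eta):=\lambda\mu-\lambda_0(1+s)+\Phi(\eta)-\lambda\eta .\tag{12}$$

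The function $D$ is strictly concave, and $\int(\xi-c)\,d\rho=0$. So $D$ takes both signs on the support of $\rho$. Let $\mathcal I$ be the convex hull of that support. We distinguish two regimes.

- **Weak regularization:** $\lambda\le\Phi'(\eta)$ throughout $\mathcal I$. Then $D$ is increasing there. So there is a value $\omega_*$ such that $\xi-c$ has the sign of $\omega-\omega_*$ on $\mathcal I$.
- **Strong regularization:** either $\lambda\ge\Phi'(\eta)$ throughout $\mathcal I$, or $\lambda\ge\lambda_0(1+s)$. In the second case $D(0)>0$, because $\mu>1$. In both cases concavity gives a value $\omega_*$ such that $\xi-c$ has the sign of $\omega_*-\omega$ on $\mathcal I$. It also gives $\Phi'(\eta)<\lambda$ wherever $\omega>\omega_*$.

Every $\lambda\le\lambda_0$ is weak. By (8), every $\lambda\ge\lambda_0(1+\min\{s,1/\alpha\})$ is strong. For $s<1$, equation (8) and Lemma 1 give $u'\le\alpha\sigma^4/(1-\sigma)^5$ on $\mathcal I$, so the alternative value of $\varepsilon$ also yields the strong regime.

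**The crossing.** By (7),

$$X=\int(\omega-\omega_*)(\xi-c)\,d\rho .$$

This is positive in the weak regime and negative in the strong one, as claimed.

**The test likelihood.** Let $e=+1$ in the weak regime and $e=-1$ in the strong one. We must show that $-e\dot\ell>0$.

If $\omega_*\ge a$, then $f(\omega)-f(\omega_*)$ has the sign of $\omega-\omega_*$. The claim follows from

$$-\dot\ell=\int\big(f(\omega)-f(\omega_*)\big)(\xi-c)\,d\rho .$$

If $\omega_*<a$, regard $R=\omega^2(\xi-c)$ as a function of $\omega$. By (5) and (7),

$$-\dot\ell=\int\dot c\,\big(R(\omega)-R(a)\big)\,d\rho .$$

Here $\dot c$ has the sign of $\omega-a$, and $eR(\omega)\le0<eR(a)$ for $\omega\le\omega_*$. It therefore suffices to show that $eR$ is nondecreasing on the part of $\mathcal I$ where $\omega>\omega_*$.

Put $k=\omega/\eta$. From $dx=-(c^2+\lambda)\,d\omega=-(\xi^2+\Phi')\,d\eta$ we obtain

$$(\xi^2+\Phi')\,\frac{dR}{d\omega}=Q:=2(k-1)\xi^2+(2k-1)\Phi'-k^2\lambda .\tag{13}$$

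In the strong regime, $k<1$ and $\Phi'<\lambda$ on that part. Hence $Q<-(k-1)^2\Phi'\le0$, as required.

Now let $\lambda\le\lambda_0$, so that $k>1$ on that part. We use the following estimate, proved in Appendix B.

**Lemma 2.** *Let $\vartheta=1$ if $\alpha\ge1$. Otherwise let $\vartheta\in(0,1)$ solve $\vartheta^2(1-s+s\vartheta)=\alpha$. Then $\mu(\lambda_0)\le1+s\vartheta$.*

Put $v=s(1-\vartheta)$ and $\Delta=(u-v)_+/\eta$. Since $\xi>c$, equations (11) and (6) and Lemma 2 give

$$\lambda k\le\lambda_0(1+\Delta).$$

We claim also that $\Delta^2\le u'(\eta)$. By (8), this means that $(1-v/u)^2(s-u^2)/s\le\alpha$ for $v<u<s$. Write $u=s(1-\vartheta r)$ with $0<r<1$, and put $y=(1-r)/(1-\vartheta r)\le1$. Then

$$\Big(1-\frac vu\Big)^2\,\frac{s-u^2}{s}=\vartheta^2y^2\big[1-s+s\vartheta r(2-\vartheta r)\big]\le\vartheta^2(1-s+s\vartheta)\le\alpha .$$

The middle step uses $y(2-\vartheta r)=y+1-r\le2-r$ and $r(2-r)\le1$.

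Thus $\Phi'\ge\lambda_0(1+\Delta^2)$, and $Q\ge0$ will follow from

$$k^2\lambda/\lambda_0\le(2k-1)(1+\Delta^2).$$

For $k\le1+\Delta$, the left side is at most $k^2\le2k-1+\Delta^2$. For $k\ge1+\Delta$, it is at most $k(1+\Delta)$. The difference $(2k-1)(1+\Delta^2)-k(1+\Delta)$ is nonnegative at $k=1+\Delta$, and it has positive slope $1-\Delta+2\Delta^2$ in $k$. This proves Theorem 1. ∎

### 4.2 The $\alpha\to\infty$ regime

We return to a general law $\nu$ and start with an exact identity. It is a large-size form of the Stein–Haff integration by parts [11]. Write $h[y,y']$ for the divided difference $(h(y)-h(y'))/(y-y')$, and set

$$dK(x,x')=\frac{\omega(x)\omega(x')}{1+\lambda\omega(x)\omega(x')}\;x\,d\rho(x)\,d\chi(x').$$

**Lemma 3.** *For all $\alpha,\gamma>0$,*

$$\alpha X=\iint dK-\gamma\operatorname{Var}_\rho(\omega),\qquad\alpha\dot\ell=\gamma\int f(\omega)(\omega-\mu)\,d\rho-\iint f[\omega(x),\omega(x')]\,dK .$$

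*Proof.* By (2) and (3), the identity

$$\int g\,(x\,d\rho-d\chi)=q\iint g[x,x']\;x\,d\rho(x)\,d\chi(x')$$

holds for $g=1/(x-z)$. It also holds for constants. Differentiating at $z=-1$ gives it for polynomials in $1/(1+x)$. Approximation in $C^1[0,1]$ extends it to all $C^1$ functions of $1/(1+x)$, which include $\omega$ and $f(\omega)$.

By (4), $\omega[x,x']=-\omega(x)\omega(x')/(1+\lambda\omega(x)\omega(x'))$ and $x-c=\lambda(\mu-\omega)$. Substituting into (7) gives both formulas. ∎

**Proof of Theorem 3.** Let $\rho_\infty$ be the law of $1/t$ under $\nu$. For $\alpha\ge4$, both $\rho$ and $\chi$ are carried by $[x_0,\infty)$, where $x_0=1/(4\sup_n\|\Omega^{tr}\|)$. This follows from the bound on the least singular value of a Gaussian matrix recalled in Appendix A.

For $z<0$, equation (2) gives $|zw-1|\le q$. By (3) and the equality of masses, $x\,d\rho$ and $d\chi$ both converge weakly to $x\,d\rho_\infty$. Hence also $\rho\to\rho_\infty$.

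Recall that $c$ lies between $x$ and $1/\mu$. If $1/\mu<x_0$, we would have $\omega<\mu$ on the support of $\rho$, contrary to (4). So, for every $\lambda$ and every $x\ge x_0$,

$$1/m\le\mu\le1/x_0,\qquad1/\max(x,m)\le\omega(x)\le1/x_0 .\tag{14}$$

*Small penalties.* Suppose $\alpha\to\infty$ and $\lambda\to0$. Then $\omega\to1/x$ uniformly, $\mu$ and $a$ tend to $\bar t$, and $K\to\rho_\infty\otimes\rho_\infty$. Also $f(t)\to t^2(t-\bar t)$ in $C^1[0,1/x_0]$. The divided difference of this limit is $t^2+tt'+t'^2-\bar t(t+t')$, whose integral under $\nu\otimes\nu$ is $\bar t^{\,2}+2\kappa_2$. Lemma 3 becomes

$$\begin{aligned}\alpha X&=1+o(1)-\gamma\,(\kappa_2+o(1)),\\ \alpha\dot\ell&=\gamma\Big(\int t^2(t-\bar t)^2d\nu+o(1)\Big)-(\bar t^{\,2}+2\kappa_2)+o(1).\end{aligned}\tag{15}$$

This gives a crossing for large $\alpha$. It also gives both limits, provided that $\lambda\to0$ at all crossings and minimizers. We now check this.

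*Crossings.* Since $\rho_\infty$ is not a point mass, there are $x_0\le A<B$ such that $\rho[x_0,A]$ and $\rho[B,\infty)$ stay bounded below. Now

$$\omega(A)-\omega(B)=\frac{B-A}{\lambda+c(A)c(B)},$$

so (14) gives $\operatorname{Var}_\rho(\omega)\ge b(1+\lambda)^{-2}$ for a constant $b>0$. Also $\iint dK\le m^2/(\lambda+x_0^2)$. By Lemma 3, any crossing satisfies $\gamma\le b'(1+\gamma/\alpha)$ for a constant $b'$. So $\gamma^{cross}$ stays bounded.

*Minimizers.* Take any sequence with $\alpha\to\infty$, $\lambda\to\lambda_\infty\in[0,\infty]$ and $\mu\to\mu_\infty$. Then $\omega$ converges locally uniformly to a function $\omega_\infty$. This limit is the constant $\mu_\infty$ if $\lambda_\infty=\infty$, and it solves the first equation of (4) otherwise. By (14) and $\int x\,d\rho=m$,

$$\ell\to\int(x\omega_\infty-\log\omega_\infty)\,d\rho_\infty\ \ge\ 1+\int\log x\,d\rho_\infty .$$

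Equality requires $\omega_\infty=1/x$ almost everywhere. As $\rho_\infty$ is not a point mass, this happens exactly when $\lambda_\infty=0$.

Hence the set $\{\lambda:\ell(\lambda)\le\ell(1/\alpha)\}$ shrinks to $0$. By (15), $\dot\ell<0$ for all $\gamma$ below a fixed positive constant. The minimum is therefore attained, and (15) applies at every minimizer. ∎

**Proof of Theorem 2(a).** We use the notation of Section 4.1. For large $\alpha$, equation (9) gives $\xi\ge x_0-2\lambda_0\ge x_0/2$ on $\mathcal I$. So $u\le\eta/\alpha=O(\alpha^{-1})$, and (8) gives

$$u'=\alpha^{-1}+O(\alpha^{-2})\quad\text{uniformly on }\mathcal I .$$

Every $\lambda\le\lambda_0(1+\inf_{\mathcal I}u')$ is weak, so $X>0$ there. Where $k>1$, equations (13) and (14) give

$$Q\ge(k-1)(2\xi^2-\lambda k)\ge(k-1)\,\xi\,(2\xi-\lambda/x_0)>0$$

for large $\alpha$. So $\dot\ell<0$ there too. Together with the upper bound in Theorem 1, this proves (a). ∎

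### 4.3 The $\alpha\to0$ regime

**Proof of Theorem 2(b).** We may take $s=1$. By Theorem 1, it suffices to consider sequences with $\alpha\to0$, $1<\gamma<2$ and $\gamma\to\Gamma\in[1,2]$. By (6) and Lemma 2, $1<\mu\le1+\alpha^{1/3}$. We use the variable $Y=\alpha x$.

*The limiting measure.* The proof of Lemma 1 gives $\chi(\{0\})=1-\sqrt\alpha$. So $\hat\chi=\alpha^{-1/2}\chi|_{(0,\infty)}$ is a probability measure.

The cubic equation reads $(Y-G)(G-1)^2=-\alpha G$, and $|G|\le1$ for this semicircle law. For fixed $Y>1$, it follows that $G\to1$ and $(G-1)^2/\alpha\to-1/(Y-1)$. By (10) and Scheffé's lemma, $\hat\chi$ converges in total variation to the probability measure

$$\frac{dY}{\pi Y\sqrt{Y-1}},\qquad Y>1 .$$

*The integrands.* Let $\omega_0=\omega(0)$. Since $\int(\xi-c)\,d\rho=0$, we can remove the atom at zero from (7):

$$\frac X{\sqrt\alpha}=\int(\omega_0-\omega)(c\eta-1)\,d\hat\chi,\qquad\frac{\dot\ell}{\sqrt\alpha}=\int\big(f(\omega)-f(\omega_0)\big)(c\eta-1)\,d\hat\chi .$$

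Equations (4) and (9) read $Y=\alpha c+\gamma(\mu-\omega)$ and $Y=1/u-\eta$. They give $\omega_0\to1$ and, for $Y>1$,

$$\omega\to(1-Y/\Gamma)_+,\qquad\alpha c\to(Y-\Gamma)_+,\qquad\frac\eta\alpha\to\frac Y{(Y-1)^2}.$$

They also give $u\le1/Y$, and hence $\eta/\alpha\le Y/(Y-1)^2$.

*The case $\Gamma=1$.* The integrand for $X$ is bounded below and tends to $1/(Y-1)$. Fatou's lemma gives $X/\sqrt\alpha\to+\infty$. So crossings cannot accumulate at $1$.

*The case $\Gamma>1$.* Put $Y_1=(1+\Gamma)/2$. For $Y\le Y_1$, $\omega$ is bounded below and $\eta\le\eta_0=1+\sqrt\alpha$. For $Y\ge Y_1$, we have $c\le x$ and so $c\eta\le Y^2/(Y-1)^2$. Thus $c\eta$ is uniformly bounded, and we may pass to the limit. With $z=(\Gamma-1)^{-1/2}$,

$$\frac{\pi X}{\sqrt\alpha}\to-\int_1^\Gamma\frac{dY}{\Gamma\sqrt{Y-1}}+\int_\Gamma^\infty\Big(\frac{Y-\Gamma}{(Y-1)^2}-\frac1Y\Big)\frac{dY}{\sqrt{Y-1}}=2z\Big(\frac23-\frac1{1+z^2}-\frac{\arctan z}z\Big).$$

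The last bracket increases from $-4/3$ to $2/3$, so it vanishes only at $z_*\approx2.289$. This gives the limit of $\gamma^{cross}$.

For $\dot\ell$, recall that $a$ is the mean of $\omega$ under the weight $d\rho/(1+\lambda\omega^2)$. The atom has weight asymptotic to $\alpha/\Gamma$. The region $0<Y\le Y_1$ has weight $O(\alpha^2)$. The region $Y>Y_1$ has weight at most $\int_{Y>Y_1}\eta\,d\chi=O(\alpha^{3/2})$. Hence $a\to1$.

By (5), $\lambda(f(\omega)-f(\omega_0))$ is bounded. It tends to $-Y/\Gamma$ for $Y<\Gamma$, and to $0$ for $Y>\Gamma$. Therefore

$$\frac{\pi\lambda\dot\ell}{\sqrt\alpha}\to\int_1^\Gamma\frac{dY}{\Gamma\sqrt{Y-1}}>0 .$$

So minimizers cannot accumulate at any $\Gamma>1$. ∎

## 5 Conclusion

For random couplings, the rule of [1] is an explicit two-sided estimate, valid at every sampling ratio and every coupling strength. For general couplings and abundant data, $\gamma^{cross}$ depends only on the sum of the squared couplings. The optimum $\gamma^{opt}$ also depends on the third and fourth spectral moments, so choosing the penalty by equalizing the test and generated likelihoods can miss it by any factor.

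Our statements hold for every minimizer and every crossing, but we have not proved that either is unique. The Potts model and the $L_1$ penalty, studied numerically in [1], are not covered.

## Appendix A. Proof of Proposition 1

The formula for $\chi$ is due to Ledoit and Péché [4] when $\|C^{tr}\|$ is bounded. We give an argument that also covers condensation.

Let $(x_k,v_k)$ be the eigenpairs of $C^{emp}$, and define the probability measures

$$\rho_n=\frac1n\sum_k\delta_{x_k},\qquad\chi_n=\frac1n\sum_k(v_k^TC^{tr}v_k)\,\delta_{x_k}.$$

Write $C^{emp}=(C^{tr})^{1/2}W(C^{tr})^{1/2}$, where $W$ is a white Wishart matrix. For $\delta>0$,

$$\int\frac{d\chi_n}{x+\delta}=\frac1n\operatorname{Tr}(W+\delta\Omega^{tr})^{-1}.$$

We first bound $W+\delta\Omega^{tr}$ from below. The singular values of a standard Gaussian $d\times p$ matrix, $d\le p$, lie within $\sqrt d+r$ of $\sqrt p$ with probability at least $1-2e^{-r^2/2}$ [12].

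Since $\operatorname{Tr}C^{tr}=n$, the eigenvectors of $\Omega^{tr}$ with eigenvalue at most $\alpha/16$ span a space $E$ of dimension at most $\alpha n/16$. So, with probability tending to one, $\|W\|\le B^2$ for a constant $B$, and $|W^{1/2}y|\ge|y|/2$ on $E$. For $y=y_1+y_2\in E\oplus E^\perp$,

$$y^T(W+\delta\Omega^{tr})y\ge\big(\tfrac12|y_1|-B|y_2|\big)_+^2+\tfrac{\delta\alpha}{16}|y_2|^2 .$$

This is bounded below by a positive constant on the unit sphere.

By the Marchenko–Pastur theorem [13], the Stieltjes transform of $W+\delta\Omega^{tr}$ converges to a function $g(z)$ satisfying

$$g=\int\frac{d\nu(t)}{\delta t-z+(1+qg)^{-1}} .$$

The lower bound allows us to take $z=0$. Then $w=-1/(\delta(1+qg))$ is negative and satisfies $G(w)=\delta g$ and $1/w+qG(w)=-\delta$. The last equation reads

$$\delta|w|+q\int\frac{|w|}{t+|w|}\,d\nu(t)=1,$$

so it has only one negative solution, namely $w(-\delta)$. Thus $\chi_n$ converges vaguely on $[0,\infty)$, in probability, to a measure $\chi$ satisfying (3).

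Next, $\frac1n\operatorname{Tr}C^{emp}$ has mean $1$ and variance at most $2/p$. Taking the trace of the MAP equation gives

$$\lambda\Big(\mu^*-\int\omega\,d\rho_n\Big)=\frac1n\operatorname{Tr}C^{emp}-1\to0,$$

where $\omega$ is computed with $\mu^*$. Since $\rho_n\to\rho$ and $\mu-\omega$ is strictly increasing in $\mu$, we get $\mu^*\to\mu(\lambda)$.

The function $\omega$ is continuous and vanishes at infinity, so $\int\omega\,d\chi_n\to\int\omega\,d\chi$. Also $|\log\omega|\le\text{const}+\log(1+x)$, and the first moments of $\rho_n$ are bounded in probability. So $\int\log\omega\,d\rho_n\to\int\log\omega\,d\rho$. The derivatives of $\omega$ and $\log\omega$ in $(\lambda,\mu)$ are locally bounded, uniformly in $x$. All these limits are therefore locally uniform in $\lambda$. ∎

## Appendix B. Proof of Lemma 2

At $\lambda=\lambda_0$, equation (12) has $D=\lambda_0(u+\mu-1-s)$. Since $D$ takes negative values, $\mu<1+s$. This settles the case $\alpha\ge1$.

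Let $\alpha<1$ and $v=s(1-\vartheta)$, so that $\alpha=\vartheta^2(1-v)$. Suppose that $\mu\ge1+s\vartheta$. Then

$$c-\xi\le\lambda_0(v-u)_+,\qquad c(0)\le\frac1{1+s\vartheta}.$$

We show that these bounds contradict $\int(\xi-c)\,d\rho=0$.

**The atom.** Write $\eta_0=1+\zeta$. The equations for $u_0$ and $\eta_0$ give

$$\zeta(1-s+\zeta)=\alpha s=s\vartheta^2(1-s+s\vartheta),$$

so $\zeta\le s\vartheta^{3/2}$. Since $1-\alpha\ge1-\vartheta^2$,

$$(1-\alpha)\big(\xi(0)-c(0)\big)\ge(1-\vartheta^2)\,\frac{s\vartheta(1-\sqrt\vartheta)}{(1+\vartheta)^2}=s\vartheta(1-\sqrt\vartheta)\,\frac{1-\vartheta}{1+\vartheta}.\tag{16}$$

**The continuous part.** By (9), $x=(1-\psi)/(\alpha u)$, where

$$\psi(u)=\frac{\alpha u^2}{(1-u)(s-u)} .$$

For $u\le v$ we have

$$\psi\le\frac{\vartheta^2u^2}{s-u}\le s\vartheta(1-\vartheta)^2<\frac12,\qquad\frac{u\psi'}{\psi}=2+\frac u{1-u}+\frac u{s-u}\le\frac{2s}{s-u}.$$

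Put $d=\vartheta u/(s-u)$. These bounds give

$$\frac{|dx|}{x}=\Big(1+\frac{u\psi'}{1-\psi}\Big)\frac{du}u\le(1+4d^2)\frac{du}u .$$

Also $(v-u)/(s-u)=1-\vartheta-d$. Since $4d(1-d)\le1$, we have $(1-\vartheta-d)(1+4d^2)\le1-\vartheta$.

Using (10) and $\lambda_0\eta=u/((1-u)(s-u))$, we obtain

$$\begin{aligned}\int_{x>0}(c-\xi)\,d\rho&\le\frac{1-\vartheta}\pi\sqrt{\frac\alpha s}\int_0^v\frac{\sqrt u\,du}{(1-u)^{3/2}}\\&\le\frac{2(1-\vartheta)}\pi\sqrt{\frac{\alpha v}s}\;\frac{1-\sqrt{1-v}}{\sqrt{1-v}}\\&\le\frac2\pi\,s\vartheta(1-\sqrt\vartheta)(1-\vartheta)^{3/2}.\end{aligned}\tag{17}$$

The last step uses $\alpha=\vartheta^2(1-v)$ and the concavity bound $\sqrt{1-v}\ge1-s+s\sqrt\vartheta$.

The ratio of the right side of (17) to that of (16) is

$$\frac2\pi(1+\vartheta)\sqrt{1-\vartheta}\le\frac{2\sqrt2}\pi<1 .$$

Hence $\int(\xi-c)\,d\rho>0$, which is the desired contradiction. ∎
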